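# Source-Aware Link-State Routing Can Achieve Near-Optimal Traffic Engineering Under Link Failures in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Link weights can encode an optimal routing for one traffic matrix on one topology. This paper asks how much must be written on each link, once and in advance, so that routers can find a near-optimal routing by themselves after links fail. We consider $N$-node networks with symmetric capacities, a fixed traffic matrix, polynomially bounded integer data, and forwarding that may depend on both source and destination. We prove that labels of $f^3(\log N)^{O(1/\varepsilon+\log\log N)}$ bits suffice. After any $f$ or fewer link failures that leave the network connected, the routers compute in polynomial time a routing whose maximum link utilization is within $1+\varepsilon$ of the optimum for the surviving topology.

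The exponential dependence on $1/\varepsilon$ is unavoidable. For small $\varepsilon$, even one failure requires $\Omega(\min\{2^{1/(200\varepsilon)},\sqrt N\})$ bits per link in the worst case. Exact optimality requires $\Omega(N^2)$ bits in total, and so does a ratio of $1.01$ on networks with one-way links. The upper bound rests on a new theorem that spreads every demand of a multi-commodity flow while adding only an $\varepsilon$ fraction to the congestion.

## 1. INTRODUCTION

A link-state protocol floods a short record for each link, and every router derives its forwarding table from these records. Xu, Chiang and Rexford [1, 2] showed that one weight per link can steer a given traffic matrix optimally. In a sparse network, this compresses $N^2$ demands into $O(N)$ numbers. But a main reason to run such a protocol is that the routers recover from failures without the operator. The operator therefore needs records that remain good after the topology changes. This paper bounds, from above and below, how long such records must be.

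### 1.1 Limitations of Robust Traffic Engineering Today

Theorem 2 of [1] asserts, without proof, that one set of weights with exponential splitting is optimal across failure scenarios. The assertion is false (Sec. 2.2). The published version [2] and the two-weight protocol of [3] prove optimality for a single scenario. Weights for several scenarios are chosen by heuristics [4, 5].

There are two direct ways to be optimal in every scenario. One floods the whole traffic matrix, and the other floods a set of weights for each scenario. Both give up the short records. Precomputed protection [6, 7] optimizes within a restricted family of repairs, and need not match each scenario's optimum. At the other extreme, routers can ignore the traffic and compute an oblivious routing of the surviving topology. This loses a factor $\Theta(\log N)$ in the worst case [8], a ratio now known to be attainable with one resistance per link [9]. We know of no earlier scheme with $N^{o(1)}$ bits per link that guarantees a ratio near 1, even for one failure.

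| Scheme | Traffic information per link | Ratio to each scenario's optimum |
|---|---|---|
| Flood the traffic matrix | $O(N^2\log N/E)$ bits | 1 |
| Weights for each scenario [2, 3] | Up to about $E^f$ weights | Arbitrarily near 1 |
| Oblivious routing [8, 9] | None | $O(\log N)$ |
| *Theorem 1 (source-aware)* | $f^3(\log N)^{O(1/\varepsilon+\log\log N)}$ *bits* | $1+\varepsilon$ |

**Table 1: Schemes for symmetric networks with $E$ links and $f$ failures (new result in italics)**

### 1.2 Near-Optimal Routing Using Only Link Labels

We allow each link an arbitrary static label in place of a weight. For symmetric networks with source-aware forwarding, Theorem 1 shows that labels of $2^{O((\log\log N)^2)}$ bits suffice for any fixed $f$ and $\varepsilon$. Theorem 3 gives lower bounds that hold for every protocol. For one failure and $1/\log N\le\varepsilon\le1/\log\log N$, the two theorems determine the logarithm of the worst-case label length: it is $1/\varepsilon$, up to a factor $O(\log\log N)$.

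The labels list the mistakes made by a learning algorithm that estimates the traffic matrix. The routers replay the list and route for the final estimate. The list is short provided that no demand has to be concentrated on a small link. The main work is to guarantee this in all scenarios with only $\varepsilon$ of spare capacity (Theorem 2). Standard mixing arguments lose logarithmic factors in congestion, which we cannot afford.

Several ingredients are borrowed. The learner is the multiplicative-weights scheme of Hardt and Rothblum [10], and sending a list of corrections as advice goes back to Aaronson [11]. We also use well-linked decompositions [12], expander trimming [13], lexicographically optimal flows [14], and doubly exponential size thresholds as in near-additive spanners [15]. The closest model is coordination complexity [16], where one broadcast price per constraint coordinates a single convex program. Fault-tolerant labeling schemes [17, 18] treat connectivity and distance, rather than congestion.

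Sec. 2 fixes the model. Sec. 3 presents the protocol, and Sec. 4 the lower bounds. Sec. 5 proves the spreading theorem, and Sec. 6 concludes.

## 2. BACKGROUND ON ROBUST TE

### 2.1 Definitions of Optimality

A *symmetric network* is a connected simple graph $G$ with node set $V$, $N$ nodes and $E$ links. Each link consists of two opposite arcs of equal capacity, which fail together. We write $c_a$ for the capacity of an arc or link $a$, and $\partial S$ for the links leaving a node set $S$. Weights are summed over sets, as in $c(\partial S)$. The traffic matrix gives a demand $D_i$ for each ordered pair $i=(s,t)$. Capacities are positive integers and demands are nonnegative integers, all at most $N^{O(1)}$.

Fix $f\ge1$. A *scenario* is a set $F$ of at most $f$ links such that $G-F$ is connected. A *routing* $x$ gives each pair $i$ a unit flow $x_i$ in $G-F$. Its maximum link utilization (MLU) is $\max_a\sum_iD_ix_i(a)/c_a$. Let $\xi_F(D)$ be the least possible MLU.

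In a *link-state protocol*, an operator who knows $G$ and $D$ writes a label on each link. After a failure, each router sees the surviving links, with their capacities and labels. All routers apply the same deterministic algorithm to obtain a routing $x$. Each splits the traffic of pair $i$ over its outgoing arcs in proportion to $x_i$. This forwarding is *source-aware*, whereas the forwarding in [1] looks only at the destination.

The protocol is *$(1+\varepsilon)$-optimal* if its MLU is at most $(1+\varepsilon)\xi_F(D)$ in every scenario. It is then also $(1+\varepsilon)$-optimal for the worst-case MLU over scenarios and for any weighted average.

### 2.2 One Set of Weights Is Not Enough

The model in [1] is directed. Take the unit-capacity arcs
$$s\to t,\quad s\to m,\quad s'\to t,\quad s'\to m',\quad u\to m,\quad u\to m',\quad m\to t,\quad m'\to t,$$
with unit demands from $s$, $s'$ and $u$ to $t$. Let either $s\to t$ or $s'\to t$ fail. The optimal MLU is 1 in both scenarios.

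Neither failed arc is reachable from $u$. Under exponential splitting with any real weights, $u$ therefore sends the same fraction $\alpha$ through $m$ in both scenarios. The MLUs are at least $1+\alpha$ and $2-\alpha$, so one is at least $3/2$. This overload also defeats the piecewise-linear cost used in [1]. The gap in the argument there is that constraint (21b) bounds only the sum of the loads over scenarios.

### 2.3 Well-Linked Graphs

For positive node weights $\nu$, a graph $H$ is *$\nu$-linked* if $c(\partial S)\ge\min\{\nu(S),\nu(H)-\nu(S)\}$ for every node set $S$. We use the following form of the product multi-commodity flow theorem of Leighton and Rao [19].

**Fact 1.** *If $H$ is $\nu$-linked, the demands $\nu(u)\nu(v)/\nu(H)$ between all ordered pairs can be routed with MLU $O(\log N)$. For any $H$, one can in polynomial time either confirm that $H$ is $\nu$-linked or find a proper cut with $c(\partial S)\le O(\log N)\min\{\nu(S),\nu(H)-\nu(S)\}$.*

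Delete such cuts repeatedly, charging each to the weight of the side with fewer nodes. A node is charged at most $\log_2N$ times. This gives the standard consequence below.

**Fact 2.** *In polynomial time one can delete links of total capacity $O(\log^2N)\,\nu(H)$ so that every component is $\nu$-linked.*

## 3. ROBUST TE WITH LINK LABELS

**Theorem 1.** *Let $f\ge1$ and $0<\varepsilon<1$. On symmetric networks with polynomially bounded integer data, there is a source-aware link-state protocol that is $(1+\varepsilon)$-optimal in every scenario and has labels of*
$$f^3(\log N)^{O(1/\varepsilon+\log\log N)}$$
*bits. The routers run in polynomial time, and the operator in time $N^{O(f)}$.*

If this length exceeds the size of $(G,D)$, the operator writes $(G,D)$ on every link. So we may assume that the length is polynomial in $N$ and that $f\le E/2$. It suffices to obtain the ratio $1+O(\varepsilon)$ for $\varepsilon\le1/8$. We also assume $D\ne0$.

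### 3.1 Spread Routings

Let $\lambda_i^F$ be the maximum flow between the ends of pair $i$ in $G-F$. The following result is proved in Sec. 5.

**Theorem 2.** *There is $K=(\log N)^{O(1/\varepsilon+\log\log N)}$ with the following property. For every symmetric network with polynomially bounded integer capacities, there are numbers $\kappa_i>0$ such that, for every nonnegative matrix $D$:*

*(a) $\sum_iD_i/\kappa_i\le KE\,\xi_\emptyset(D)$.*

*(b) Every scenario $F$ has a routing with MLU at most $(1+\varepsilon)\xi_F(D)$ in which*
$$x_i(a)\le \frac{Kf^2\,c_a}{\min\{\kappa_i,\lambda_i^F\}}\qquad\text{for all } i \text{ and } a.$$

*The numbers $\kappa_i$ can be computed in time polynomial in $N$ and $1/\varepsilon$, and described in $KN$ bits.*

Let $\lambda_i^D$ be the minimum cut between the ends of $i$ in the undirected graph with weights $D(s,t)+D(t,s)$. Pairs with $\lambda_i^D=0$ carry no traffic. We route them arbitrarily and omit them from now on. Two inequalities hold:
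$$\lambda_i^D\le2\xi_F(D)\lambda_i^F,\qquad \sum_iD_i/\lambda_i^D\le N-1.$$
The first holds because the demand across a cut must fit through it. For the second (cf. [20]), the demands across a minimum cut of a component contribute at most 1. Delete them and repeat. This happens at most $N-1$ times, and deletions only lower the cuts.

Let $\xi_0$ be the power of two in $(\xi_\emptyset(D)/2,\xi_\emptyset(D)]$, and define
$$\gamma_i=\frac{\min\{\xi_0\kappa_i,\lambda_i^D/2\}}{Kf^2}.$$
Then
$$\sum_iD_i/\gamma_i\le B:=6K^2f^2E. \tag{1}$$
A Gomory–Hu tree [21] describes all the values $\lambda_i^D$ with $N-1$ weighted edges. Hence $\gamma$ has a description of $O(KN+N\log N)$ bits.

For a matrix $A$, consider the following linear program.

*SPREAD$(F,A)$:*
$$\begin{aligned}\min\quad&\xi\\ \text{s.t.}\quad&\textstyle\sum_iA_ix_i(a)\le\xi c_a&&\forall a,\\ &\gamma_ix_i(a)\le\xi c_a&&\forall i,a,\\ &x_i\text{ is a unit flow for pair }i\text{ in }G-F&&\forall i.\end{aligned}$$
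Since $\xi_0\le\xi_F(D)$, the routing in Theorem 2(b) satisfies $\gamma_ix_i(a)\le\xi_F(D)c_a$. Therefore
$$\text{the value of SPREAD}(F,D)\text{ is at most }(1+\varepsilon)\xi_F(D). \tag{2}$$
The operator and the routers solve SPREAD with the same deterministic polynomial-time algorithm, and then cancel flow cycles.

### 3.2 Algorithm for Computing the Labels

The operator maintains an estimate $A$ of $D$.

> 1. $A_i\leftarrow\gamma_i/N^2$ for all $i$.
> 2. **While** there are a scenario $F$ and an arc $a$ such that the solution $(x,\xi)$ of SPREAD$(F,A)$ has $\left|\sum_i(D_i-A_i)x_i(a)\right|>\varepsilon\xi c_a$:
>    - let $\varsigma=\pm1$ be the sign of this sum;
>    - append $(F,a,\varsigma)$ to the list;
>    - $A\leftarrow$ Update$(A,F,a,\varsigma)$.
> 3. Return the list.

**Algorithm 1:** Compute_Corrections

> 1. $(x,\xi)\leftarrow$ SPREAD$(F,A)$.
> 2. $\omega_i\leftarrow\gamma_ix_i(a)/(\xi c_a)$ for all $i$.
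> 3. $A_i\leftarrow A_i(1+\varsigma\varepsilon\omega_i/4)$, rounded down to $O(\log(B/\varepsilon))$ significant bits so that it shrinks by a factor of at most $e^{\varepsilon^2/(16B)}$.

**Algorithm 2:** Update$(A,F,a,\varsigma)$

Algorithm 2 does not use $D$. A router that knows $G$, $\gamma$ and the list can thus reconstruct the final estimate $A$. In scenario $F$, it forwards according to SPREAD$(F,A)$.

### 3.3 Label Length and Optimality

**Lemma 1.** *Algorithm 1 records $O(B\log(NB)/\varepsilon^2)$ corrections.*

**Proof**: Consider the potential
$$\Phi=\sum_i\frac1{\gamma_i}\Big(D_i\ln\frac{D_i}{A_i}-D_i+A_i\Big)\ge0.$$
By (1), it starts at no more than $B\ln(N^2B)+1$. In an update, the constraints of SPREAD give $0\le\omega_i\le1$. Put $P=\sum_i\omega_iD_i/\gamma_i$ and $P'=\sum_i\omega_iA_i/\gamma_i$. Then $P'\le1$ and $\Delta:=\varsigma(P-P')>\varepsilon$.

Let $\eta=\varepsilon/4$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, the change in $\Phi$ before rounding is at most
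$$-\eta\Delta+\eta^2P\le-\eta\Delta+\eta^2(1+\Delta)\le-\varepsilon^2/8.$$
By (1), rounding adds at most $\varepsilon^2/16$. ■

**Lemma 2.** *For the final estimate $A$ and every scenario $F$, the solution $(x,\xi)$ of SPREAD$(F,A)$ routes $D$ with MLU at most $(1+O(\varepsilon))\xi_F(D)$.*

**Proof**: By the stopping rule, the MLU is at most $(1+\varepsilon)\xi$. Let $(x^*,\xi^*)$ solve SPREAD$(F,D)$. By (2), it suffices to show $(1-\varepsilon)\xi\le\xi^*$. We may assume $\xi^*<\xi$.

Let $X_i$ be the set of unit flows $y$ for pair $i$ with $\gamma_iy\le\xi c$. The flow $x_i^*$ satisfies these inequalities strictly. No routing in $\prod_iX_i$ carries $A$ with MLU below $\xi$. Otherwise, mixing it with a little of $x^*$ would give a feasible solution of SPREAD$(F,A)$ with value below $\xi$.

By the minimax theorem, there are arc lengths $w\ge0$ with $\langle w,c\rangle=1$ and
$$\sum_iA_i\min_{y\in X_i}\langle w,y\rangle=\xi.$$
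We have $\sum_iA_i\langle w,x_i\rangle\le\xi$ and every $A_i>0$. So each $x_i$ attains its minimum. Hence
$$\xi^*\ge\sum_iD_i\langle w,x_i^*\rangle\ge\sum_iD_i\langle w,x_i\rangle\ge\xi-\varepsilon\xi,$$
where the last step uses the stopping rule. ■

**Proof of Theorem 1**: The operator forms a message containing $G$, the parameters, the description of $\gamma$ and the list. A correction takes $O(f\log N)$ bits. By Lemma 1, the message has $Ef^3(\log N)^{O(1/\varepsilon+\log\log N)}$ bits.

Distribute it over the links with a Reed–Solomon erasure code, so that any $\lceil E/2\rceil$ indexed labels determine it. This costs $O(1/E)$ of the message length, plus $O(\log N)$ bits, per label. A router decodes the message, identifies $F$ as the set of missing links, and proceeds as in Sec. 3.2. Lemma 2 gives the ratio.

A router solves one linear program per correction and one more for $F$. The operator solves one per correction and scenario. The rounding keeps all numbers of polynomial length. ■

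## 4. LOWER BOUNDS ON LABEL LENGTH

The bounds below allow unlimited computation and source-aware forwarding. They hold even if the routers remember the original network and the labels of failed links.

**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that every $(1+\varepsilon)$-optimal link-state protocol needs the following average label lengths on some network with $E=O(N)$. Here $N$ is any sufficiently large integer, except in (b), where $f$ is sufficiently large and $N$ is chosen accordingly.*

*(a) For symmetric networks, $f=1$ and $\varepsilon\le\varepsilon_0$: $\Omega(\min\{2^{1/(200\varepsilon)},\sqrt N\})$ bits.*

*(b) For symmetric networks and $\varepsilon=1/600$: $\Omega(f/\log f)$ bits.*

*(c) For symmetric networks, $f=1$ and $\varepsilon\le1/(150N)$: $\Omega(N)$ bits.*

*(d) For networks with one-way links, one failure that leaves all demands routable, and $\varepsilon=1/100$: $\Omega(N)$ bits.*

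### 4.1 Reading Demands from a Routing

Fix a scenario with $n$ unit-capacity *core* arcs, and a vector $\beta\in\{0,1\}^n$ with $n/2$ ones. Give the surviving arcs lengths $w\ge0$, equal to 1 on the core. Suppose that $D$ contains the following demands, for distinct pairs.

- For each $k$ with $\beta_k=1$, there is a unit *test* demand. Each of its paths has length at least 1, and at least 2 unless it uses core arc $k$.
- There is a *filler* demand of $n/2$. Each of its paths has length at least 1, and at least 2 unless it uses a core arc.
- For each non-core arc $a$ with $w_a>0$, there is a *background* demand of $c_a$ from its tail to its head. Each of its paths has length at least $w_a$.

**Lemma 3.** *If $\varepsilon\langle w,c\rangle\le n/100$, then in any routing with MLU at most $1+\varepsilon$, the filler's loads $\phi$ on the core satisfy $\|\phi-(\mathbf 1-\beta)\|_1\le0.06n$.*

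**Proof**: Let $\Delta=\varepsilon\langle w,c\rangle\ge\varepsilon n$. The listed demands, multiplied by their length bounds, sum to $\langle w,c\rangle$. The total of load times length is at most $\langle w,c\rangle+\Delta$. So at most $\Delta$ units of test and filler traffic use paths of length 2 or more.

It follows that $\sum_{\beta_k=1}\phi_k\le\varepsilon n/2+\Delta\le2\Delta$ and $\sum_k\phi_k\ge n/2-\Delta$. Hence $\sum_{\beta_k=0}\phi_k\ge n/2-3\Delta$. As $\phi_k\le1+\varepsilon$, we get $\sum_{\beta_k=0}|1-\phi_k|\le3\Delta+\varepsilon n\le4\Delta$. ■

A greedy choice gives a code of $2^{\Omega(n)}$ vectors with $n/2$ ones and pairwise distances above $n/8$. For $\beta$ in this code, $\phi$ determines $\beta$. The loads $\phi$ depend only on the labels and the scenario. Thus, if $r$ scenarios with optimum at most 1 each read an independently chosen codeword, the labels need $\Omega(rn)$ bits in total.

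### 4.2 Proof of Theorem 3

**(a)** Let $k=2^d$. The left half of the network has nodes $p_1,\dots,p_k$. Each $p_a$ is the root of its own complete binary tree of depth $d$, with leaves $s_{1,a},\dots,s_{k,a}$. For each $j\le k$, a hub $u_j$ is adjacent to all the leaves $s_{j,a}$. A node $o$ is adjacent to all the roots. These links have capacity $k$.

The right half is a mirror image, with roots $q_b$, leaves $t_{j,b}$, hubs $v_j$ and node $o'$. Add all links $p_aq_b$ with capacity 1, and the links $u_jv_j$ with capacity $k^2$. The $n=k^2$ arcs $p_a\to q_b$ form the core. There are $\Theta(k^2)$ nodes and links.

Call the following arcs *backward*: arcs going down a left tree or up a right tree, and the arcs $u_j\to s_{j,a}$, $t_{j,b}\to v_j$, $p_a\to o$ and $o'\to q_b$. Each has a background demand of $k$. The filler goes from $o$ to $o'$. For codewords $\beta^1,\dots,\beta^k$, set $D(s_{j,a},t_{j,b})=\beta^j_{ab}$.

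In scenario $j$, the link $u_jv_j$ fails. The optimum is at most 1: the demands of $\beta^j$ use the trees and their own core arcs, and the filler uses the other core arcs. The other codewords use their hubs, and backgrounds go directly.

Let $S_a$ be the tree path from $s_{j,a}$ to $p_a$, and $T_b$ the tree path from $q_b$ to $t_{j,b}$. Give length 1 to the core and to each backward arc that leaves some $S_a$ or $u_j$, or enters some $T_b$ or $v_j$. All other lengths are 0.

At length 0, the hub $u_j$ reaches only itself, and a node of $S_a$ reaches only $S_a\cup\{u_j\}$. The node $o$ reaches only itself, $u_j$ and the sets $S_a$. The mirror statements hold for paths into the right half. The three conditions of Sec. 4.1 follow, and $\langle w,c\rangle=(2d+5)k^2$.

So if $\varepsilon(2d+5)\le1/100$, the labels need $\Omega(k^3)$ bits, which is $\Omega(2^d)$ per link. Take the largest such $d$ for which the network has at most $N$ nodes. To reach size $N$, glue independent copies at $o$ and pad with leaves. Simple paths stay within a copy, so the bounds add.

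**(b)** In one copy of this network, drop the backgrounds on tree arcs. Add unit links $ou_j$, with a unit background on each arc $u_j\to o$. In scenario $j$, also fail the $2kd$ tree links that leave the paths $S_a$ and $T_b$.

The network stays connected and the optimum is still at most 1. The nodes serving the other codewords now form dead ends attached at $o$. Keep the previous lengths on surviving arcs, and give $u_j\to o$ length 1. The conditions hold with $\langle w,c\rangle=5k^2+1$. Thus $2kd+1$ failures require $\Omega(k)$ bits per link when $\varepsilon=1/600$.

**(c)** Take nodes $s_1,\dots,s_n,t_1,\dots,t_n,u,p,o'$ with $n=\Theta(N)$, padded with leaves. The links $s_ju$, $ut_b$ and $s_jp$ have capacity $n$. The links $pt_b$ and $t_bo'$ have capacity 1, and the arcs $p\to t_b$ form the core.

Set $D(s_j,t_b)=\beta^j_b$, and send the filler from $p$ to $o'$. Put backgrounds on all arcs $p\to s_j$, $t_b\to u$ and $o'\to t_b$. In scenario $j$, the link $s_ju$ fails. Routing $s_j$ through $p$, the filler on the unused core arcs, and the other sources through $u$ gives MLU 1.

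Give length 2 to $p\to s_{j'}$ for $j'\ne j$. Give length 1 to the core and to all $t_b\to u$ and $o'\to t_b$, and length 0 to the rest. At length 0, $p$ reaches only $\{p,s_j\}$, $t_b$ reaches only $\{t_b,p,s_j,o'\}$, and $o'$ reaches only itself. The conditions follow, with $\langle w,c\rangle=3n^2$. Hence $\varepsilon\le1/(300n)$ requires $\Omega(n^2)$ bits in total.

**(d)** In (c), keep only the arcs $s_j\to u$, $u\to t_b$, $s_j\to p$, $p\to t_b$ and $t_b\to o'$, and drop the backgrounds. Only the core needs positive length, so $\langle w,c\rangle=n$. ■

## 5. THEORETICAL FOUNDATIONS

This section proves Theorem 2. Demands can be spread by mixing many of them and letting them share their paths. Three difficulties arise.

- Traffic must reach a place where mixing is cheap, using only $\varepsilon$ of the capacity. We let it leave its path gradually, at about $1/\varepsilon$ successive cuts (Sec. 5.1).
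- The places where it mixes must survive failures (Sec. 5.2).
- The overheads at different capacity scales must not add up. We build one hierarchy in which each arc is heavily used at only $O(\log\log N)$ levels (Sec. 5.3).

We may take $\varepsilon=1/\ell$ for an integer $\ell\ge8$ and prove the ratio $1+O(\varepsilon)$. Let $\Lambda=\Theta(\log^2N)$ be an integer large enough that Fact 2 deletes capacity at most $\Lambda\nu(H)$, and that $\Lambda>2+\log_2\max_ac_a$.

### 5.1 Draining Traffic Gradually

Below, $b(v)$ will be the capacity of the small or deleted links at $v$, and $\sigma(v)$ measures the room for mixing at $v$.

**Lemma 4.** *Let $H$ be a symmetric graph, possibly disconnected, with node weights $b,\sigma\ge0$. There are a node set $W$, ranks $r(v)\in\{0,\dots,\ell\}$, and an acyclic flow $\psi$ from supplies $p\ge0$ to receipts $q\ge0$, such that:*

1. *$\sigma(W)\le b(H)$, $c(\partial W)\le2^\ell\Lambda\, b(H)$, and $r=\ell$ outside $W$.*
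2. *$\psi(u,v)\le c_{uv}$ always, and $\psi(u,v)\le c_{uv}/\Lambda$ if $u\notin W$.*
3. *$q\le2^\ell\sigma$, and*
$$2p(v)\ge r(v)b(v)+\sum_{u:\,r(u)<r(v)}(r(v)-r(u))\,c_{uv}.$$

*They can be computed in time polynomial in the input size and $\ell$.*

**Proof**: Treat each component separately. If $\sigma(H)\le b(H)$, put every node in $W$ with rank 0, and use no flow.

Otherwise, consider antisymmetric flows $\varphi$, with no capacity constraints, whose net outflow is $b-y$ for some $0\le y\le\sigma$. Set $\theta_k=2^{-k}$ for $1\le k\le\ell$, and $\theta_{\ell+1}=2^{-\ell}/\Lambda$. Minimize the *excesses* $\sum_a(\varphi(a)-\theta_kc_a)^+$ lexicographically, in the order $k=1,\dots,\ell+1$. This is a sequence of linear programs. Then cancel cycles, which increases no excess.

Let $O_k$ be the set of nodes that can reach a node with $y<\sigma$ along arcs with $\varphi(a)<\theta_kc_a$. Then $O_1\supseteq\dots\supseteq O_{\ell+1}$, and:

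(A) If $u\notin O_k$ and $v\in O_k$, then $\varphi(u,v)\ge\theta_kc_{uv}$.

(B) If $u\in O_k$, then $\varphi(u,v)\le\theta_kc_{uv}$ for every neighbor $v$.

Property (A) is immediate. Suppose (B) fails on $(u,v)$. Extend this arc along positive flow to a node with $y>0$. Move a small amount of flow from that path to the path witnessing $u\in O_k$. Flow rises only on arcs of the latter path and on reversals of arcs of the former. All these are strictly below the threshold $\theta_k$. So the $k$-th excess falls and no earlier excess rises, a contradiction.

Let $W$ be the complement of $O_{\ell+1}$, and let $r(v)$ count the indices $k\le\ell$ with $v\in O_k$. On $W$ we have $y=\sigma$, so $\sigma(W)\le b(H)$. By (A), $\theta_{\ell+1}c(\partial W)\le b(H)$. This proves part 1.

Put $g(v)=2^{r(v)}-1$ and $\psi(u,v)=g(u)\varphi(u,v)^+$. Part 2 follows from (B). The net outflow of $\psi$ at $v$ is $p(v)-q(v)$, where
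$$q(v)=g(v)y(v),\qquad p(v)=g(v)b(v)+\sum_u(g(v)-g(u))\varphi(u,v)^+.$$
If $r(u)<r(v)$, then (A) gives $\varphi(u,v)\ge2^{-r(u)-1}c_{uv}$. Thus positive flow never lowers the rank, and no term of the sum is negative. Each neighbor $u$ of lower rank contributes at least $\frac12(2^{r(v)-r(u)}-1)c_{uv}$. Part 3 follows from $2^m-1\ge m$ for integers $m\ge0$. ■

### 5.2 Gathering Traffic Despite Failures

Call the endpoints of failed links *pins*. There are at most $2f$ pins.

**Lemma 5.** *Let $H$ be $\nu$-linked before the failure. There are a node set $S$ containing no pin, a probability distribution $\pi\le2\nu/\nu(H)$, and a random simple path in $H-F$ from each node $v$, such that:*

1. *If $v\notin S$, the path ends at a pin.*
2. *If $v\in S$, its endpoint has law $\pi$.*
3. *Sending $\nu(v)$ units from every $v$ along these paths has MLU $O(\log N)$.*

**Proof**: If $H$ has no pin, let $S$ be all of $H$. Otherwise let $S$ maximize $\nu(S)-2c(\partial S)$ among sets without pins. This is a minimum cut for shipping the supplies $\nu$ to the pins with capacities $2c$. A maximum flow ships the whole supply of every node outside $S$. Stop its paths at their first pin, so that they avoid failed links. This gives part 1 with MLU 2. If $S$ is empty, take $\pi=\nu/\nu(H)$ and we are done.

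Otherwise $\nu(S)\ge2c(\partial S)$, and linkedness forces $\nu(S)\ge\nu(H)/2$. Take $T\subseteq S$ with $\nu(T)\le\nu(S)/2$. Let $\alpha$ be the capacity from $T$ to $S\setminus T$, and $\alpha'$ the capacity from $T$ to the complement of $S$. Linkedness gives $\alpha+\alpha'\ge\nu(T)$. Comparing $S$ with $S\setminus T$ gives $2(\alpha'-\alpha)\le\nu(T)$. Hence $\alpha\ge\nu(T)/4$.

So $H[S]$ is $(\nu/4)$-linked, and it contains no failed link. Let $\pi$ be proportional to $\nu$ on $S$, and apply Fact 1. ■

We call following this random path *gathering in $H$*. Its *class* is the pin reached in case 1, and $H$ in case 2. Given the class, the law of the endpoint does not depend on the starting node.

### 5.3 A Hierarchy for All Scenarios

Fix node weights $z\ge2$ with $z(V)\le4N$. They will be chosen in Sec. 5.5. Define
$$h=\lceil\log_2\log_2(4N)\rceil,\qquad M=12\cdot2^\ell\ell^2\Lambda^4,\qquad \tau_j=M^j,\qquad \nu_j=\tau_j\frac EN z.$$
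Let $L<\Lambda$ be the first index with $\tau_L>\max_ac_a$. We build link sets $Z_0=Y_0\subseteq Z_1\subseteq Y_1\subseteq\dots\subseteq Z_L\subseteq Y_L$, and *retire* some nodes along the way. The components of $G-Z_j$ are the *level-$j$ cells*.

Obtain $Z_0$ from Fact 2 with weights $\nu_0$. For $j=0,\dots,L-1$, do the following.

1. Start from $Y_j$ and add all links of capacity below $\tau_{j+1}$. Then add links by Fact 2 until every component is $\nu_{j+1}$-linked. This is $Z_{j+1}$.
2. Call a level-$(j+1)$ cell $C'$ inside a level-$j$ cell $C$ *heavy* if $z(C')^2\ge z(C)$, and *light* otherwise.
3. Let $H_j$ be $G-Y_j$ without the nodes retired so far. Let $b_j(v)$ be the capacity of the links of $Y_j$ at $v$. Let $\sigma_j=\varepsilon2^{-\ell}\Lambda^{-2}\nu_{j+1}$ on heavy level-$(j+1)$ cells, and $0$ elsewhere.
4. Apply Lemma 4 to $(H_j,b_j,\sigma_j)$, obtaining $W_j,r_j,\psi_j,p_j,q_j$. Set $Y_{j+1}=Z_{j+1}\cup\partial W_j$, with the boundary taken in $H_j$. Retire the nodes of $W_j$ that lie in heavy level-$(j+1)$ cells.

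By induction, the nodes retired before round $j$ form a union of components of $G-Y_j$.

**Lemma 6.** *The hierarchy has the following properties.*

1. *$c(Y_j)\le6\Lambda\tau_jE$.*
2. *The retired nodes have total $z$-weight at most $\varepsilon N$.*
3. *Each node lies in a light cell at no more than $h$ levels. If $C'$ is a heavy child of $C$, then $C$ has at most $z(C')$ heavy children.*
4. *$\sum_j\psi_j(a)\le(h+2)c_a$ for every arc $a$.*

**Proof**: We have $\nu_j(V)\le4\tau_jE$ and $b_j(H_j)\le2c(Y_j)$. Therefore $c(Y_0)\le4\Lambda E$, and
$$c(Y_{j+1})\le(1+2^{\ell+1}\Lambda)\,c(Y_j)+5\Lambda\tau_{j+1}E.$$
Part 1 follows by induction, since $M\ge6(1+2^{\ell+1}\Lambda)$.

Next, $\sigma_j(W_j)\le12\Lambda\tau_jE$. So the weight retired in round $j$ is at most $12\cdot2^\ell\Lambda^3N/(\varepsilon M)=\varepsilon N/\Lambda$. This proves part 2.

As the level grows, the value $\log_2z(\text{cell of }v)$ never increases, and it stays in $[1,\log_2(4N)]$. It more than halves at each light cell. Also, $C$ has at most $\sqrt{z(C)}\le z(C')$ heavy children. This proves part 3.

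A node lies in $W_j$ at most $h$ times while in a light cell. It does so at most once while in a heavy cell, because it is then retired. At every other level, its outgoing arcs carry at most $c_a/\Lambda$. This proves part 4. ■

For a pair $i$, let $j(i)\le L$ be the first level at which its ends lie in different cells. Set
$$\kappa_i=M^{j(i)-3h}.$$
The pairs with $j(i)=j$ must cross $Z_j$, so their total demand is at most $2c(Z_j)\xi_\emptyset(D)$. Lemma 6 gives
$$\sum_iD_i/\kappa_i\le12\Lambda^2M^{3h}E\,\xi_\emptyset(D). \tag{3}$$

### 5.4 Spreading the Demands

Call a pair *covered* if neither end is ever retired.

**Proposition 1.** *For every $D$ and every scenario $F$, there is a routing with MLU $(1+O(\varepsilon))\xi_F(D)$ in which every covered pair satisfies*
$$x_i(a)\le O(f^2\Lambda^2/\varepsilon)\,\frac{c_a}{\min\{\kappa_i,\lambda_i^F\}}. \tag{4}$$

**Proof**: Scale $D$ so that $\xi_F(D)=1$, and decompose an optimal routing into simple paths. A pair with no demand uses its maximum flow divided by $\lambda_i^F$, which satisfies (4). Uncovered pairs keep their paths. So do pairs with $j(i)<3h$, for which $x_i(a)\le1\le c_a/\kappa_i$.

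Consider any other pair $i=(s,t)$. By Lemma 6(3), among the levels $j(i)-3h,\dots,j(i)-1$ there are $h$ levels $j$ at which both $s$ and $t$ lie in heavy level-$(j+1)$ cells. Assign a $1/h$ fraction of each of its paths to each of these levels. At such a level:

- $s$ and $t$ lie in the same level-$j$ cell $C$;
- both lie in $H_j$ and outside $W_j$, so both have rank $\ell$;
- $\tau_j\ge\kappa_i$.

We describe the new routing by random choices for each unit of traffic. All volumes are expectations. A path that avoids $Y_j$ is kept. Every other path makes a *side trip* from its source end and, independently, one from its sink end. We describe the first. The second is identical, applied to the reversed path.

*Step 1: choose an exit.* Let $s=v_0,\dots,v_m$ be the part of the path before its first link in $Y_j$. It lies in $H_j$. Give $v_k$ the weight $(r_j(v_k)-r_j(v_{k+1}))^+$ for $k<m$, and give $v_m$ the weight $r_j(v_m)$. These weights sum to at least $\ell$. Choose an exit node with probability proportional to its weight.

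The original routing respects the capacities, and only a $1/h$ fraction of any path is assigned to level $j$. By Lemma 4(3), the volume exiting at a node $v$, from both ends together, is at most $4p_j(v)/(h\ell)$.

*Step 2: drain.* From the exit, follow a random path of a decomposition of $\psi_j$, chosen in proportion to flow. Stop early if a pin is met. By Lemma 6(4), the load over all levels is at most
$$\frac{4(h+2)}{h\ell}\,c_a\le12\varepsilon c_a.$$

*Step 3: gather in a child.* Traffic that has not stopped at a pin is now in a heavy child $C'$ of $C$. Its volume at a node $v$ is at most $4q_j(v)\le4\varepsilon\nu_{j+1}(v)/\Lambda^2$. Gather it in $C'$. By Lemma 5, this adds utilization $O(\varepsilon/\Lambda)$ per level.

Each end now has a class, which is a pin in $C$ or a heavy child of $C$. Form *groups* of traffic according to the level and the ordered pair of classes. Call a group *small* if its volume is below
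$$m_j=\varepsilon\tau_j/(f\Lambda^2).$$

*Step 4: gather small groups in the parent.* For traffic in small groups, extend each side trip that has not ended at a pin by gathering in $C$.

By Lemma 6(3), a heavy child $C'$ is the source class of at most $z(C')+2f\le2fz(C')$ groups, and likewise the sink class. The corresponding endpoints have law at most $2z/z(C')$. Since $E/N\ge1/2$, the volume starting at a node $v$ is at most
$$8fm_jz(v)\le16\varepsilon\nu_j(v)/\Lambda^2.$$
This step therefore also adds utilization $O(\varepsilon/\Lambda)$ per level.

Regroup this traffic by its new classes, each of which is a pin or $C$. Every group is now of one of three types:

- (i) a group from Step 3 with volume at least $m_j$;
- (ii) a new group with both classes equal to $C$;
- (iii) a new group with a pin as at least one class.

A pin determines its cell, so there are at most $8f^2$ groups of type (iii) per level. The side trips avoid failed links. Summed over all levels, they have utilization $O(\varepsilon)$.

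*Step 5: share the middle.* Fix a group $g$, of volume $|g|$. Let $\pi$ and $\pi'$ be the endpoint laws of its source class and sink class; a pin has a point mass. Membership in $g$ is decided before the endpoint of the last gathering is drawn from its law. Hence the traffic of each individual pair in $g$ also has endpoint laws $\pi$ and $\pi'$.

Each unit in $g$ has a *middle walk*. This walk traverses the source side trip backward, follows the original path between the two exits, and then traverses the sink side trip. Let $T_g$ be the average of these walks over $g$. It is a unit flow from $\pi$ to $\pi'$.

Route the share of pair $i$ in $g$ in three parts:

1. along its own prefix and source side trip, arriving with law $\pi$;
2. along $T_g$, arriving with law $\pi'$;
3. backward along its own sink side trip, and then along its own suffix.

This is a valid flow from $s$ to $t$. For type (ii) we omit $T_g$, since $\pi=\pi'$.

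In total, each original path is used at most once, and each side trip at most once in each direction. Capacities are symmetric, so the MLU is $1+O(\varepsilon)$. In particular, every $T_g$ that is used satisfies
$$T_g(a)\le O(c_a/|g|). \tag{5}$$

*Step 6: handle the pins.* Suppose $g$ has type (iii) and $|g|<\varepsilon\lambda_i^F/(f^2\Lambda)$. Withdraw the share of pair $i$ in $g$, and route it in proportion to a maximum flow for $i$ in $G-F$. Leave $T_g$ unchanged for the other pairs. A unit of this traffic adds utilization at most $1/\lambda_i^F<\varepsilon/(f^2\Lambda|g|)$. So each such group adds at most $\varepsilon/(f^2\Lambda)$, and all of them together add at most $8\varepsilon$.

It remains to check (4). The flow $x_i$ is a convex combination of unit flows, so it suffices to bound their parts.

- Kept paths, prefixes, suffixes and side trips avoid $Z_j$, so they use only links of capacity at least $\tau_j\ge\kappa_i$. Each unit uses at most eight such simple paths. They contribute at most $8c_a/\kappa_i$.
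- By (5), a flow $T_g$ of type (i) contributes $O(c_a/m_j)\le O(f\Lambda^2/\varepsilon)\,c_a/\kappa_i$.
- By (5), a flow $T_g$ of type (iii) that pair $i$ still uses contributes $O(f^2\Lambda/\varepsilon)\,c_a/\lambda_i^F$.
- A maximum flow from Step 6 contributes at most $c_a/\lambda_i^F$. ■

### 5.5 Covering Every Pair

**Proof of Theorem 2**: We build $R=\lceil\varepsilon^{-1}\log_2N\rceil$ hierarchies. Start with a score of 1 on every node. In each round, normalize the scores to a probability distribution $\mu$, and build a hierarchy with $z=2+2N\mu$. Then double the scores of its retired nodes.

By Lemma 6(2), those nodes have $\mu$-measure at most $\varepsilon/2$. So the final total score is at most $N(1+\varepsilon/2)^R$. Each node is therefore retired at most
$$\log_2N+R\log_2(1+\varepsilon/2)\le2\varepsilon R$$
times, and each pair is covered in at least $(1-4\varepsilon)R$ hierarchies.

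Let $\kappa_i$ be the minimum of its $R$ values. Summing (3) over the hierarchies gives part (a), because
$$12R\Lambda^2M^{3h}=(\log N)^{O(1/\varepsilon+\log\log N)}.$$
For part (b), average the flows that Proposition 1 gives pair $i$ over the hierarchies that cover it. This preserves (4). The MLU is at most $(1+O(\varepsilon))\xi_F(D)/(1-4\varepsilon)$.

The numbers $\kappa_i$ are determined by the $R(L+1)$ partitions into cells, which take $O(N\log^3N/\varepsilon)$ bits. Fact 2 and Lemma 4 construct these partitions in polynomial time. Rescaling $\varepsilon$ completes the proof. ■

## 6. CONCLUDING REMARKS

Exact robustness, as claimed in [1], can require as many bits as a 0/1 traffic matrix, even for one failure. Near-optimal robustness is far cheaper. In symmetric networks with source-aware forwarding and polynomially bounded data, a static label of quasi-polylogarithmic length serves all scenarios at once, for any fixed $f$ and $\varepsilon$. The lower bounds show that symmetry, an exponential dependence on $1/\varepsilon$, and a polynomial dependence on $f$ are all necessary.

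The protocol has clear limits. It treats maximum link utilization only, its routers solve linear programs, and its constants are not practical. We have not shown that destination-only forwarding can meet the same bound. It also remains open whether $2^{O(1/\varepsilon)}\,\mathrm{poly}(f,\log N)$ bits per link suffice.

## 7. REFERENCES

[1] D. Xu, M. Chiang, and J. Rexford, "Link-state routing can achieve optimal traffic engineering," manuscript, 2007.

[2] D. Xu, M. Chiang, and J. Rexford, "Link-state routing with hop-by-hop forwarding can achieve optimal traffic engineering," *IEEE/ACM Transactions on Networking*, 2011.

[3] K. Xu, H. Liu, J. Liu, and M. Shen, "One more weight is enough: Toward the optimal traffic engineering with OSPF," arXiv:1011.5015.

[4] B. Fortz and M. Thorup, "Robust optimization of OSPF/IS-IS weights," *INOC*, 2003.

[5] A. Sridharan and R. Guérin, "Making IGP routing robust to link failures," *Networking*, 2005.

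[6] Y. Wang, H. Wang, A. Mahimkar, R. Alimi, Y. Zhang, L. Qiu, and Y. R. Yang, "R3: Resilient routing reconfiguration," *SIGCOMM*, 2010.

[7] M. Suchara, D. Xu, R. Doverspike, D. Johnson, and J. Rexford, "Network architecture for joint failure recovery and traffic engineering," *SIGMETRICS*, 2011.

[8] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *STOC*, 2008.

[9] G. Goranci, M. Henzinger, H. Räcke, and A. R. Sricharan, "Single electrical routing is an optimal oblivious routing," arXiv:2612.36280.

[10] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *FOCS*, 2010.

[11] S. Aaronson, "Limitations of quantum advice and one-way communication," *Theory of Computing*, 2005.

[12] C. Chekuri, S. Khanna, and F. B. Shepherd, "Multicommodity flow, well-linked terminals, and routing problems," *STOC*, 2005.

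[13] T. Saranurak and D. Wang, "Expander decomposition and pruning: Faster, stronger, and simpler," *SODA*, 2019.

[14] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Mathematical Programming*, 1974.

[15] M. Elkin and D. Peleg, "$(1+\epsilon,\beta)$-spanner constructions for general graphs," *SIAM Journal on Computing*, 2004.

[16] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," arXiv:1508.03735.

[17] M. Dory and M. Parter, "Fault-tolerant labeling and compact routing schemes," arXiv:2106.00374.

[18] B. Haeupler, Y. Long, A. Roeyskoe, and T. Saranurak, "A constant-approximation distance labeling scheme under polynomially many edge failures," arXiv:2604.01829.

[19] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *Journal of the ACM*, 1999.

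[20] A. A. Benczúr and D. R. Karger, "Randomized approximation schemes for cuts and flows in capacitated graphs," *SIAM Journal on Computing*, 2015.

[21] R. E. Gomory and T. C. Hu, "Multi-terminal network flows," *Journal of SIAM*, 1961.
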